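# Multi-Step Density Estimation at Dimension-Free Rates in Nonsingular Mixture Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe $T$ periods of a stationary $D$-variate series generated by an infinite Gaussian mixture of autoregressions. The component maps are stable, nonsingular, and belong to a known finite-dimensional family. The mixing distribution is nonparametric and may follow a hidden process. Suppose that the series mixes geometrically, that its transition densities given the hidden process are bounded, and that components of width at most $r$ have probability $O(r^s)$ for some $s>0$. The one-step transition density cannot in general be estimated faster than $T^{-s/(2s+D)}$. We show that the marginal density, and the transition density at each fixed horizon $h\ge2$, can nevertheless be estimated in total variation at rate $(\log^5T/T)^{1/4}$. Here $D$ and $s$ affect only the constant. The proof randomly compresses the transition operator. For mixtures of stable, invertible vector autoregressions with independent regimes, and under a pointwise version of the width condition, we find the minimax rate up to logarithms. Its exponent is $\min\{1/2,\,(D+2hs)/(4D+4s)\}$ for $h\ge2$, and $1/2$ for the marginal density. We do not claim that the estimators are computationally efficient.

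Keywords: curse of dimensionality, density forecasting, infinite Gaussian mixtures, minimax rates, random compression

## 1 Introduction

Forecasters want joint densities for many series without committing to a parametric model. The usual nonparametric rates have exponents that vanish as the number of series $D$ grows. Chang and Sangrey (2020) ask whether infinite Gaussian mixtures of vector autoregressions (VARs) escape this problem, even when the component variances have no lower bound. They propose to compress the mixture at random to about $\log(T)/\epsilon^2$ components. They announce the rate $\sqrt{\log T/T}$ for the marginal and one-step transition densities.

Our Theorem 5 shows that this one-step rate cannot hold uniformly over such mixtures, whether or not the estimator is randomized. Their question still has a positive answer once we look further ahead. If the component maps are nonsingular, rates with a dimension-free exponent become available at the second step.

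Our first result allows nonlinear components and hidden regimes. It requires stability, bounded transition densities, geometric mixing, and a polynomial bound, with any index $s>0$, on the probability of narrow components. The marginal density and the density of $x_{t+h}$ given $x_t$, for fixed $h\ge2$, can then be estimated at rate $(\log^5T/T)^{1/4}$.

Our second result concerns mixtures of invertible VARs with independent regimes, under a pointwise form of the bound on narrow components. For $h\ge2$, the minimax rate is $T^{-\gamma_h}$ up to logarithms, where

$$\gamma_h=\min\left\{\frac12,\ \frac{D+2hs}{4D+4s}\right\}. \tag{1}$$

One fitted mixture attains this rate at every such horizon. The marginal density has exponent $1/2$ for every $D$ and $s$. For six series and $s=1$, the one-step exponent is at most $1/8$. The exponents at two, three and four steps are $5/14$, $3/7$ and $1/2$.

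To see why, draw $K$ components at random from the mixture. If the components are narrow, their average is a collection of spikes and can be far from the true density. However, each nonsingular component acts as a bounded operator on square-integrable functions, however narrow it is. The average therefore approximates the transition operator in operator norm, with error $K^{-1/2}$ up to a logarithm. A second step converts operator error into density error, because

$$\|P^2-Q^2\|_{\rm HS}\le(\|P\|_{\rm HS}+\|Q\|_{\rm HS})\,\|P-Q\|_{\rm op},$$

and the Hilbert–Schmidt norm is an $L^2$ norm on densities. Serial dependence is essential. Independent data correspond to constant maps, which are singular, and then no horizon helps.

The closest statistical work estimates densities of sums and other functions of several observations at rate $T^{-1/2}$ (Frees, 1994; Giné and Mason, 2007). Müller et al. (2006), Schick and Wefelmeyer (2007) and Truquet (2016) develop this approach for predictive and marginal distributions of time series. Those methods use a single recursion, from which the shocks are recovered as residuals. In our model the map changes randomly every period, has an unknown distribution, and is never observed. For general chains with $s$-smooth transition densities, the one-step exponent is $s/(2s+2D)$. Löffler and Picard (2021) improve it to $s/(2s+D)$ when the singular values decay exponentially. Our low-frequency operator bound parallels their spectral-norm bound. Huang et al. (2026) avoid the curse through sparse dependence among the coordinates, which we do not assume.

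The sampling argument is Maurey's (Pisier, 1981), and Barron (1993) used it to obtain dimension-free approximation rates. Operator versions appear in Alon and Roichman (1994) and Ahlswede and Winter (2002). Rudelson and Vershynin (2008) combine it with chaining, and Croot and Sisask (2010) use random sampling to find regularity in convolutions. To our knowledge, its consequences for multi-step densities and the exponent (1) are new.

Section 2 defines the processes, Section 3 builds the sieve, and Section 4 states the rates. Section 5 describes the estimators, and Section 6 concludes. All proofs are in the appendices.

## 2 Data Generating Process

Fix $D\ge1$, $s>0$, $b\in(0,1)$ and $L\ge1$. These numbers are known. Constants $C,c>0$ may depend on them and on the horizon $h$, and may change between occurrences. We take $T$ sufficiently large and write $A\lesssim A'$ for $A\le C(\log T)^CA'$. The $N(0,\Sigma)$ density is $\phi_\Sigma$.

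**Definition 1 (Components).** Let $\mathcal F$ be a known family of Borel maps $F:\mathbb R^D\to\mathbb R^D$ with three properties.

1. *Stability:* $|F(x)|\le b|x|+L$.
2. *Nonsingularity:* $\mathrm{Leb}(F^{-1}A)\le L\,\mathrm{Leb}(A)$ for all Borel sets $A$.
3. *Finite dimension:* for $0<\eta<1$, at most $(L/\eta)^L$ balls of radius $\eta$ cover $\mathcal F$ in the norm $\sup_x|F(x)|/(1+|x|)$.

A component is a pair $\theta=(F,\Sigma)$ with $F\in\mathcal F$ and $0\prec\Sigma\preceq LI$. Its *width* is $w(\theta)=\lambda_{\min}(\Sigma)^{1/2}$. For a measure $G$ on components, put

$$p_\theta(x,y)=\phi_\Sigma(y-F(x)),\qquad p_G=\int p_\theta\,G(d\theta).$$

**Assumption 1 (Hidden Regimes).** The sequence $(G_t,x_t)_{t\in\mathbb Z}$ is stationary, and each $G_t$ is a random probability measure on components. Given the whole sequence $(G_t)$, the series is Markov and moves from $x_{t-1}$ to $x_t$ with density $p_{G_t}$. Almost surely,

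$$p_{G_t}\le L,\qquad G_t(w\le r)\le Lr^s\quad\text{for all }r>0. \tag{2}$$

The $\beta$-mixing coefficients of $(x_t)$ satisfy $\beta(k)\le Le^{-k/L}$.

Here $\beta(k)$ is the total variation distance between the joint law of $(x_t)_{t\le0}$ and $(x_t)_{t\ge k}$ and the product of their laws. The hidden process has no finite-state or smoothness restriction, and $s$ can be arbitrarily small.

**Assumption 2 (Independent VAR Regimes).** The maps are $F(x)=\mu+Bx$ with $|\mu|\le L$, $\|B\|\le b$ and $\|B^{-1}\|\le L$, and $0\prec\Sigma\preceq LI$. The series is a stationary Markov chain with transition density $p_G$, where

$$\int_{w\le r}p_\theta(x,y)\,G(d\theta)\le Lr^s\,p_G(x,y)\quad\text{for all }x,y\text{ and }r>0. \tag{3}$$

Let $\mathcal G$ be the set of these $G$. Condition (3) bounds the probability of a narrow component given the observed transition. Lemma 1 shows that Assumption 2 implies Assumption 1 with a larger $L$.

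We observe $x_1,\dots,x_T$. Let $m$ be the density of $x_t$, and let $p^{(h)}(x,\cdot)$ be the density of $x_{t+h}$ given $x_t=x$. Under Assumption 2 this is also the forecast density given the entire past. Under Assumption 1 it conditions on $x_t$ alone.

**Definition 2 (Losses).** For transition densities $p$ and $q$,

$$d(q,p)=\int m(x)\int|q-p|(x,y)\,dy\,dx,$$

$$d_0(q,p)=\sup_{|v|\le1}\int m(x)\left|\int(q-p)(x,y)v(y)\,dy\right|dx.$$

The loss $d$ is twice the average total variation distance. The smaller loss $d_0$ controls the forecast probability of every event chosen before $x_t$ is seen.

## 3 Sieve Construction

### 3.1 Densities as Operators

Let $\nu(x)\propto e^{-|x|}$ be a probability density. A kernel $p$ defines an operator $Pv(x)=\int p(x,y)v(y)dy$. Unless other spaces are named, operator norms refer to $L^2(\nu)$. In particular,

$$\|P\|_{\rm HS}^2=\iint p(x,y)^2\,\frac{\nu(x)}{\nu(y)}\,dx\,dy.$$

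The action on densities, $f\mapsto fP$, has the same norms on $L^2(1/\nu)$. Plain $L^2$ refers to Lebesgue measure. The *entropy* of a set at radius $\epsilon$ is the logarithm of its covering number. By doubling the radius, we can always take the centers inside the set.

**Lemma 1 (Envelopes).**

(a) Every $P_\theta$ has norm at most $C$ on $L^2(\nu)$ and on $L^2$. Also $\nu P_\theta\le C\nu$ and $\int p_\theta(x,y)e^{|y|}dy\le Ce^{b|x|}$.

(b) For every probability measure $G$, $\|P_G\|_{\rm HS}^2\le C\sup p_G$.

(c) Under Assumption 1, the density $f_t$ of $x_t$ given the hidden process satisfies $f_t\le C_0\nu$ for a constant $C_0$. Hence $m\le C_0\nu$.

(d) Assumption 2 implies Assumption 1 with a larger $L$.

### 3.2 Bounding the Operator Perturbation

The compression below does not use the data.

**Theorem 1 (Compressing the Transition Operator).** *Let $G$ be any probability measure on the components of Definition 1. Let $G_K$ be the empirical measure of $K$ independent draws from $G$. For $\sigma,\delta\in(0,1/2]$, with probability at least $1-\delta$,*

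$$\|P_{G_K}-P_G\|_{\rm op}\le C\sqrt{\frac{\log(1/(\sigma\delta))}{K}}+C\,G(w<\sigma).$$

**Corollary 1 (Operator Entropy).** *Let $\sigma,\epsilon\in(0,1/2]$. Consider all measures $G$ with mass at most one and $G(w<\sigma)\le\epsilon$. Their operators $P_G$ have operator-norm entropy at most $C\epsilon^{-2}\log^2(1/(\sigma\epsilon))$ at radius $C\epsilon$.*

### 3.3 Representing the Multi-Step Joint Density

**Theorem 2 (Entropy of the Joint Densities).** *Fix $h\ge2$ and $\epsilon\in(0,1/2]$. The densities of $(x_t,x_{t+h})$ allowed by Assumption 1 have $L^1$ entropy at most $C\epsilon^{-2}\log^4(1/\epsilon)$ at radius $\epsilon$.*

Neither exponent depends on $D$ or $s$. For comparison, an $s$-smooth class of joint densities has entropy of order $\epsilon^{-2D/s}$.

## 4 Convergence Rates

### 4.1 Upper Bounds

**Theorem 3 (A Dimension-Free Rate).** *For each $h\ge2$ there are estimators such that, uniformly under Assumption 1,*

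$$\mathbb E\|\hat m-m\|_1+\mathbb E\,d(\hat p^{(h)},p^{(h)})\le C\left(\frac{\log^5T}{T}\right)^{1/4}.$$

**Theorem 4 (Rates at Every Horizon).** *There is an estimator $\hat G\in\mathcal G$ whose $h$-step transition densities satisfy, uniformly under Assumption 2,*

$$\mathbb E\,d_0(\hat p^{(1)},p^{(1)})\lesssim T^{-\gamma_1},\qquad \mathbb E\,d(\hat p^{(h)},p^{(h)})\lesssim T^{-\gamma_h}\quad\text{for each }h\ge2.$$

*There is also an estimator with $\mathbb E\|\hat m-m\|_1\lesssim T^{-1/2}$.*

The powers of $\log T$ in Theorem 4 may depend on $D$, $s$ and $h$.

### 4.2 Lower Bounds

**Theorem 5 (Minimax Lower Bounds).** *Let $b\ge1/2$, $L\ge8\sqrt D$ and $h\ge1$. For each inequality below and every estimator, randomized or not, some process satisfying Assumption 2 makes the inequality hold with probability at least $1/4$:*

1. $d_0(\hat p,p^{(h)})\ge cT^{-\gamma_h}$;
2. $\|\hat m-m\|_1\ge cT^{-1/2}$;
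3. $d(\hat p,p^{(1)})\ge cT^{-s/(2s+D)}$.

For these $b$ and $L$, every exponent in Theorem 4 is therefore optimal. Since $\gamma_h\to1/4$ as $s/D\to0$, the exponent for $p^{(h)}$ in Theorem 3 is the largest one valid for all $D$ and $s$. We do not claim that Theorem 3 is optimal for the marginal density.

Nonsingularity cannot be dropped. With $B=0$, the construction for part 3 gives independent data. Its lower bound then applies to the marginal density and to every horizon.

## 5 Estimation Strategy

### 5.1 Thinning

Put $\ell=h+\lceil3L\log T\rceil$, with $L$ as in Assumption 1. Keep the pairs $(X_i,Y_i)=(x_{i\ell},x_{i\ell+h})$ for $i\le2n$, where $n\asymp T/\log T$. By induction from the definition of $\beta$, their joint law is within $2n\beta(\ell-h)\le CT^{-2}$ of an i.i.d. law in total variation. Our losses are bounded, so we treat the pairs as independent.

For Theorem 3, we apply the minimum-distance rule of Yatracos (1985) to the net from Theorem 2. For Theorem 4, we use only one-step pairs and fit the operator at each frequency level.

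### 5.2 Frequency Levels

Call the support of a function's Fourier transform its *spectrum*. Let $E_R$ be the real $L^2$ functions with spectrum in $\{|\xi|\le R\}$, and put $E_\infty=L^2$. Let $R_*$ be the largest power of two not exceeding $T^{1/(2D+2s)}$. A *level* is a subspace paired with a tolerance. We use the levels

$$(E_R,\ R^{D/2}T^{-1/2})\ \text{ for }R=1,2,4,\dots,R_*,\qquad\text{and}\qquad(E_{R_*}^\perp,\ R_*^{D/2}T^{-1/2}).$$

The last level contains all high frequencies. Random compression is what allows us to estimate the operator there.

**Lemma 2 (Test Functions).** *For each level $(E,\epsilon)$ there are a finite set $\mathcal V$ of unit vectors in $E$ and a finite set $\mathcal U$ of functions bounded by $C$, with $\log(|\mathcal V||\mathcal U|)\lesssim T\epsilon^2$. They satisfy the following for all $G,G'\in\mathcal G$.*

(a) *For each $v\in\mathcal V$, the function $P_Gv$ is within $C\epsilon$ of $\mathcal U$ in $L^2(\nu)$.*

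(b) *For every density $m\le C_0\nu$,*

$$\|P_G-P_{G'}\|_{E\to L^2(m)}\le2\max_{v\in\mathcal V}\|(P_G-P_{G'})v\|_{L^2(m)}+C\epsilon.$$

### 5.3 Fitting the Mixture

The fit uses median-of-means comparisons of squared errors, in the manner of Lecué and Lerasle (2020).

**Algorithm 1.**

1. For each level $j$, put $N_j=\lceil8\log(T^2|\mathcal V_j||\mathcal U_j|^2)\rceil$ and $\eta_j=\epsilon_j+\sqrt{N_j/n}$.
2. Form $N_j$ blocks of size $\lfloor n/N_j\rfloor$ from the first $n$ pairs. For $v\in\mathcal V_j$ and $f,g\in\mathcal U_j$, let $S_j(v,f,g)$ be the median of the block averages of
$$Z=(f-g)(X)\,\{2v(Y)-f(X)-g(X)\}.$$
3. For $G'\in\mathcal G$, let $g_{G',j,v}$ be a nearest point of $\mathcal U_j$ to $P_{G'}v$ in $L^2(\nu)$.
4. Choose $\hat G\in\mathcal G$ to minimize $\max_{j,v,f}\eta_j^{-2}S_j(v,f,g_{G',j,v})$ over $G'$.

Only finitely many arrays $(g_{G',j,v})_{j,v}$ occur. We fix one representative $G'$ for each, so the last step is a finite search.

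**Proposition 1 (Estimating the Operator).** *Under Assumption 2, with probability at least $1-C/T$,*

$$\|(P_G-P_{\hat G})v\|_{L^2(m)}\lesssim\min(R,R_*)^{D/2}\,T^{-1/2}\,\|v\|_2 \tag{4}$$

*simultaneously for all $R\in[1,\infty]$ and $v\in E_R$.*

## 6 Conclusion

For nonsingular mixture autoregressions satisfying Assumption 1, random compression gives a dimension-free rate for the marginal density and for each horizon beyond the first. Under Assumption 2, the minimax exponent rises linearly with the horizon until it reaches $1/2$ at $h\ge1+D/(2s)$.

The constants still depend on $D$, and our estimators search large finite sets. It remains open whether a polynomial-time method or a Dirichlet process posterior attains these rates.

## Appendix A Operator Compression

### A.1 Envelopes (Lemma 1)

*Proof.* (a) Let $\varepsilon\sim N(0,I)$. Stability gives $\int p_\theta(x,y)e^{|y|}dy\le e^{b|x|+L}\mathbb Ee^{\sqrt L|\varepsilon|}$. Nonsingularity gives $\int p_\theta(x,y)dx\le L$. Since $e^{-|x|}\le e^Le^{-|F(x)|}$, it also gives

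$$\int e^{-|x|}p_\theta(x,y)\,dx\le Le^L\int e^{-|z|}\phi_\Sigma(y-z)\,dz\le Ce^{-|y|}.$$

Both operator bounds now follow from $(P_\theta v)^2\le P_\theta(v^2)$.

(b) By (a), $\|P_G\|_{\rm HS}^2\le C\sup p_G\int e^{-(1-b)|x|}dx$.

(c) Given the hidden process, generate the chain as $x_t=F_t(x_{t-1})+\Sigma_t^{1/2}\varepsilon_t$. Then

$$|x_t|\le b^k|x_{t-k}|+\sum_{j<k}b^j\big(L+\sqrt L|\varepsilon_{t-j}|\big).$$

The sum has Gaussian tails uniformly in $k$. The first term tends to zero in probability, by stationarity. So the conditional probability that $|x_t|>u$ is at most $Ce^{-cu^2}$.

Next, $f_t=f_{t-1}P_{G_t}\le L$ for every $t$. Split the integral defining $f_t(y)$ at $|x|=|y|/2$. Using $p_{G_t}\le L$ outside and $f_{t-1}\le L$ inside,

$$f_t(y)\le Ce^{-c|y|^2}+L\sup_\theta\int_{|x|\le|y|/2}p_\theta(x,y)\,dx.$$

In the last integral $|F(x)|\le|y|/2+L$. By nonsingularity, that integral is at most $L\Pr(\sqrt L|\varepsilon|\ge|y|/2-L)$. This proves (c), without using mixing.

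(d) The affine maps satisfy Definition 1 with a larger $L$. Integrating (3) in $y$ gives $G(w\le r)\le Lr^s$. If $Lr_0^s=1/2$, then (3) gives $p_G\le2\int_{w>r_0}p_\theta\,dG\le C$.

For mixing, start two chains at $x$ and $x'$ with the same sequence of components. Given the components, their $k$-step laws are Gaussian. They have a common covariance at least $\Sigma_k$, and their means are at most $b^k|x-x'|$ apart. Hence the unconditional $k$-step laws are within $Lr^s+b^k|x-x'|/r$ in total variation. Take $r=b^{k/2}$ and integrate against $m(x)m(x')$, using (c). For a Markov chain, this integral bounds $\beta(k)$. □

### A.2 Compressing the Transition Operator (Theorem 1 and Corollary 1)

*Proof.* Let $\|\cdot\|_{S_q}$ be the $\ell^q$ norm of the singular values. For $q\ge2$ and independent centered random operators $A_i$, the type-2 inequality and symmetrization give

$$\mathbb E\Big\|\sum_iA_i\Big\|_{S_q}\le C\sqrt q\,\Big(\sum_i\mathbb E\|A_i\|_{S_q}^2\Big)^{1/2} \tag{5}$$

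(Tomczak-Jaegermann, 1974; Ball et al., 1994).

Put $q=2+\log(1/\sigma)$. If $w(\theta)\ge\sigma$, Lemma 1 gives $\|P_\theta\|_{\rm HS}^2\le C\sigma^{-D}$. Therefore

$$\|P_\theta\|_{S_q}\le\|P_\theta\|_{\rm op}^{1-2/q}\|P_\theta\|_{\rm HS}^{2/q}\le C.$$

Apply (5) to the centered versions of $P_{\theta_i}\mathbf 1\{w(\theta_i)\ge\sigma\}$. The remaining components contribute at most $C\,G(w<\sigma)$ in expected operator norm. Thus

$$\mathbb E\|P_{G_K}-P_G\|_{\rm op}\le C\sqrt{q/K}+C\,G(w<\sigma).$$

Changing one draw changes the norm by at most $C/K$. The bounded differences inequality proves Theorem 1.

For the corollary, assign the missing mass of $G$, and its mass on $\{w<\sigma\}$, to the zero operator. Take $K=\lceil q/\epsilon^2\rceil$. The same calculation shows that $P_G$ is within $C\epsilon$ of an average of $K$ operators. Each of them is zero or has width at least $\sigma$.

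It remains to discretize these components. Suppose that two of them have maps and covariances within $\eta$. Differentiating the Gaussian density gives $|p_\theta-p_{\theta'}|\le C\sigma^{-D-2}\eta(1+|x|)$. Use this for one factor of $(p_\theta-p_{\theta'})^2$, and bound the other by $p_\theta+p_{\theta'}$. Lemma 1(a) yields

$$\|P_\theta-P_{\theta'}\|_{\rm HS}^2\le C\sigma^{-D-2}\eta.$$

With $\eta=\epsilon^2\sigma^{D+2}$, a list of $(C/\eta)^C$ components suffices. There are at most $(C/\eta)^{CK}$ averages of $K$ of them. □

## Appendix B Dimension-Free Rates

### B.1 Entropy of the Joint Densities (Theorem 2)

*Proof.* Write $H(\epsilon)=C\epsilon^{-2}\log^2(1/\epsilon)$. Let $\mathcal A$ be the set of operators $P_G$ whose probability measure $G$ satisfies (2). Apply Corollary 1 with $\sigma=\min\{1/2,(\epsilon/L)^{1/s}\}$. It shows that $\mathcal A$ has operator-norm entropy at most $H(\epsilon)$. Every member of $\mathcal A$ has Hilbert–Schmidt norm at most $C$. We take all nets inside the sets they cover.

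*Products.* For $P_j,Q_j\in\mathcal A$,

$$P_1\cdots P_h-Q_1\cdots Q_h=\sum_{j=1}^hP_1\cdots P_{j-1}(P_j-Q_j)Q_{j+1}\cdots Q_h.$$

Since $h\ge2$, each term has a factor from $\mathcal A$. The sum therefore has Hilbert–Schmidt norm at most $C\max_j\|P_j-Q_j\|_{\rm op}$. So the set $\mathcal A^h$ of products has Hilbert–Schmidt entropy at most $H(\epsilon)$.

*Initial densities.* Let $\mathcal D$ consist of the densities $f\le C_0\nu$ of the form $f=f'P$, where $P\in\mathcal A$ and $f'\le C_0\nu$ is a density. Replacing $P$ by a net point $Q$ changes $f$ by at most $C\epsilon$ in $L^2(1/\nu)$. At most $C\epsilon^{-2}$ singular values of $Q$ exceed $\epsilon$. Hence the image under $Q$ of a ball of radius $C$ has entropy at most $C\epsilon^{-2}\log(1/\epsilon)$ at radius $C\epsilon$. Thus $\mathcal D$ has entropy at most $H(\epsilon)$ in $L^2(1/\nu)$.

*Joint densities given the regimes.* Define the Hilbert norm

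$$\|J\|_*^2=\iint J(x,y)^2e^{(|x|+|y|)/2}dx\,dy.$$

By Cauchy–Schwarz, $\|J\|_1\le C\|J\|_*$. Let $\mathcal S=\{f(x)A(x,y):f\in\mathcal D,\ A\in\mathcal A^h\}$, identifying operators with their kernels. Each $A$ satisfies $A\le L$. Lemma 1(a) and Jensen's inequality give $\int A(x,y)e^{|y|/2}dy\le Ce^{|x|/2}$. Consequently,

$$\|fA-f'A'\|_*\le C\|f-f'\|_{L^2(1/\nu)}+C\|A-A'\|_{\rm HS}.$$

So $\mathcal S$ is bounded and has entropy at most $H(\epsilon)$.

*Averaging over the regimes.* The density of $(x_0,x_h)$ is $\mathbb E[f_0(x)(P_{G_1}\cdots P_{G_h})(x,y)]$. By Lemma 1(c), it lies in the closed convex hull of $\mathcal S$.

Let $\mathcal S'$ be an $\epsilon$-net of $\mathcal S$ with $\log|\mathcal S'|\le H(\epsilon)$. Let $W$ be the expected supremum over $\mathcal S'$ of the isonormal Gaussian process for $\|\cdot\|_*$. Dudley's entropy bound (Boucheron et al., 2013, Chapter 13) gives

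$$W\le C+C\epsilon\sqrt{H(\epsilon)}+C\int_\epsilon^{1/2}\sqrt{H(u)}\,du\le C\log^2(1/\epsilon).$$

The process is linear, so the convex hull of $\mathcal S'$ has the same expected supremum. By Sudakov's inequality, from the same chapter, this hull has entropy at most $CW^2/\epsilon^2$ at radius $\epsilon$. Every point of the closed convex hull of $\mathcal S$ is within $\epsilon$ of it. Rescaling $\epsilon$ finishes the proof. □

### B.2 A Dimension-Free Rate (Theorem 3)

*Proof.* Given densities $J_1,\dots,J_N$ and $n$ independent draws from $J$, the Yatracos estimator selects one of them with

$$\mathbb E\|\hat J-J\|_1\le3\min_i\|J_i-J\|_1+C\sqrt{\log(2N)/n}$$

(Devroye and Lugosi, 2001, Chapters 6–7). Use the thinned pairs and the net from Theorem 2, with $\epsilon=(\log^5T/T)^{1/4}$. Both terms are at most $C\epsilon$.

Let $\hat m$ and $\hat p^{(h)}$ be the marginal and conditional densities of $\hat J$. Then $\|\hat m-m\|_1\le\|\hat J-J\|_1$ and $d(\hat p^{(h)},p^{(h)})\le\|\hat J-J\|_1+\|\hat m-m\|_1$. □

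## Appendix C Sharp Upper Bounds

Throughout this appendix, Assumption 2 holds. Split $P=P_G$ as $P^{\le r}+P^{>r}$ according to the component width. We use three facts.

First, $p_G\le C$, so $\|P\|_{L^2\to L^\infty}\le C$. By (3), $|P^{\le r}v|\le Lr^sP|v|$. Hence

$$\|P^{\le r}\|\le C\min(1,r^s) \tag{6}$$

as a map $L^2\to L^2$, as a map $L^2\to L^\infty$, and on $L^2(m)$, where $m$ is the invariant density of $P$.

Second, $P_\theta v(x)=(v*\phi_\Sigma)(\mu+Bx)$. Suppose $v$ has spectrum in $\{R_1\le|\xi|\le R_2\}$, where $R_2=\infty$ is allowed. Then every mixture of the $P_\theta v$ has spectrum in $\{R_1/L\le|\xi|\le R_2\}$. Plancherel's identity and Cauchy–Schwarz also give

$$\|P^{>r}v\|_2+\|P^{>r}v\|_\infty\le C(1+r^{-D/2})\,e^{-r^2R_1^2/4}\,\|v\|_2. \tag{7}$$

Third, the squared Hilbert–Schmidt norm of $A:L^2\to L^2(m)$ is $\int m(x)\|A(x,\cdot)\|_2^2dx$. This is at most $\|A\|_{L^2\to L^\infty}^2$. The same holds with $\nu$ in place of $m$.

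Fix $\rho=C\log T\ge3\log T$ with $\nu(|y|>\rho)\le T^{-2}$. Let $\chi$ be the indicator of $\{|y|\le\rho\}$.

### C.1 Test Functions (Lemma 2)

*Proof.* We first construct a list of pairs of subspaces $V\subset E$ and $U\subset L^2(\nu)$. The logarithm of its length, and all the dimensions, will be $\lesssim T\epsilon^2$. For each $G\in\mathcal G$, some pair will satisfy, for all unit vectors $v\in E$,

$$\mathrm{dist}_{L^2(\nu)}(P_Gv,U)\le C\epsilon,\qquad\|P_Gv\|_{L^2(\nu)}\le C\epsilon\ \text{ if }v\perp V. \tag{8}$$

*Low frequencies.* Let $E=E_R$ and $\tau=\lceil e^2R\rho\rceil$. Expand the exponential in the Fourier inversion formula. On $\{|y|\le\rho\}$, each $v\in E$ differs from its degree-$\tau$ Taylor polynomial at zero by at most

$$CR^{D/2}\frac{(R\rho)^{\tau+1}}{(\tau+1)!}\|v\|_2\le\frac CT\|v\|_2.$$

Let $U$ consist of $\chi$ times the polynomials of degree at most $\tau$. Let $V$ be the orthogonal complement in $E$ of the functions whose Taylor polynomial vanishes. Both dimensions are at most $C\tau^D\lesssim R^D=T\epsilon^2$.

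For a unit $v\in E$, the function $P_Gv$ belongs to $E$, and its $L^2$ and supremum norms are at most $C$. This gives the first part of (8). If $v\perp V$, then

$$|P_Gv(x)|\le C/T+C\,\{P_G(1-\chi)(x)\}^{1/2}.$$

Since $\nu P_G\le C\nu$, the second part follows. One pair therefore serves every $G$.

*High frequencies.* Let $E=E_{R_*}^\perp$. Take $r=C_1\sqrt{\log T}/R_*$ with $C_1$ large. By (7), $P_G^{>r}$ has norm at most $C/T$ from $E$ to $L^\infty$.

Put $a=Lr^s$ and $\epsilon'=\min(1/2,\epsilon/a)$. The measure $a^{-1}G|_{\{w\le r\}}$ has mass at most one. It gives mass at most $\epsilon'$ to widths below $\sigma=\min\{1/2,r(\epsilon')^{1/s}\}$. By Corollary 1, the set $\{P_G^{\le r}:G\in\mathcal G\}$ contains a $C\epsilon$-net in operator norm whose log-cardinality is

$$\lesssim1+(a/\epsilon)^2\lesssim1+TR_*^{-D-2s}\le CR_*^D=CT\epsilon^2.$$

Since $\nu$ is bounded, this is also a $C\epsilon$-net for maps $E\to L^2(\nu)$. By (6), each net point has Hilbert–Schmidt norm at most $Ca$ between these spaces. So at most $C(a/\epsilon)^2\lesssim T\epsilon^2$ of its singular values exceed $\epsilon$. Let $V$ and $U$ be the spans of the corresponding right and left singular vectors. These pairs satisfy (8).

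*The finite sets.* Let $\mathcal U$ be the union of $\epsilon$-nets of the radius-$C$ balls of the spaces $U$. Clip its members at the uniform bound on $|P_Gv|$. Clipping cannot increase their distance from $P_Gv$, so (a) holds.

Let $\mathcal V$ be the union of $1/2$-nets of the unit spheres of all sums $V+V'$ from the list. Given $G$ and $G'$, take their spaces $V$ and $V'$. On $V+V'$, the norm of $P_G-P_{G'}$ is at most twice its maximum on the net. On the orthogonal complement in $E$, it is at most $C\epsilon$ by (8). This proves (b). Volume bounds give the stated cardinalities. □

### C.2 Estimating the Operator (Proposition 1)

*Proof.* Fix a level $j$ and $v\in\mathcal V_j$. Write $e(f)=\|f-P_Gv\|_{L^2(m)}$. Since $\mathbb E[v(Y)^2\mid X]\le C$, the variable $Z$ in Algorithm 1 satisfies

$$\mathbb EZ=e(g)^2-e(f)^2,\qquad\mathbb EZ^2\le C\{e(f)+e(g)\}^2.$$

Lemma 2 gives $N_j\lesssim T\epsilon_j^2\le\sqrt T$. Thus $N_j\le n$ and $\eta_j\lesssim\epsilon_j$.

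By Chebyshev's and Hoeffding's inequalities, the median of the block averages is within $C(N_j\mathbb EZ^2/n)^{1/2}$ of $\mathbb EZ$, except with probability $e^{-N_j/8}$. A union bound shows that, with probability at least $1-C/T$, for all $j,v,f,g$,

$$\tfrac12e(g)^2-\tfrac32e(f)^2-C\eta_j^2\le S_j(v,f,g)\le\tfrac32e(g)^2+C\eta_j^2. \tag{9}$$

By Lemma 2(a), $e(g_{G,j,v})\le C\epsilon_j$. So the criterion in Algorithm 1 is at most $C$ at the true $G$, and hence also at $\hat G$.

Take $f=g_{G,j,v}$ and $g=g_{\hat G,j,v}$ in the lower bound of (9). It gives $e(g)\le C\eta_j$. Applying Lemma 2(a) to $\hat G$ yields $\|(P_G-P_{\hat G})v\|_{L^2(m)}\le C\eta_j$. Lemma 2(b) extends this bound to the whole level. For $R\le R_*$, round $R$ up to a power of two. For larger $R$, use $L^2=E_{R_*}\oplus E_{R_*}^\perp$. □

### C.3 Rates at Every Horizon (Theorem 4)

*Proof.* Work on the event of Proposition 1. Write $\hat P=P_{\hat G}$ and $\Delta=P-\hat P$. Lemma 1 gives $mP^h+m\hat P^h\le C\nu$. Hence values $|y|>\rho$ contribute at most $CT^{-2}$ to either loss.

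*One step.* If $|v|\le1$, then $\|\chi v\|_2\lesssim1$. So (4) gives $d_0(\hat p^{(1)},p^{(1)})\lesssim R_*^{D/2}T^{-1/2}\le T^{-\gamma_1}$.

*Several steps.* Let $h\ge2$, and let $\|\cdot\|_{\mathsf H}$ be the Hilbert–Schmidt norm from $L^2$ to $L^2(m)$. By Cauchy–Schwarz on $\{|y|\le\rho\}$, it suffices to prove $\|P^h-\hat P^h\|_{\mathsf H}\lesssim T^{-\gamma_h}$.

Let $\Pi_R$ be the projection onto $E_R$. Decompose the identity into the bands

$$W_1=\Pi_1,\qquad W_R=\Pi_R-\Pi_{R/2}\quad(R=2,4,\dots,R_*),\qquad W_{2R_*}=I-\Pi_{R_*}.$$

Then

$$P^h-\hat P^h=\sum_R\ \sum_{j+k=h-1}P^j\Delta\hat P^kW_R. \tag{10}$$

Fix a term. Put $r=C_2\sqrt{\log T}/R$, $a=r^s$, $Q=P^{\le r}$ and $\hat Q=\hat P^{\le r}$. For large $C_2$, replacing the term by $Q^j\Delta\hat Q^kW_R$ costs at most $C/T$ in $\|\cdot\|_{\mathsf H}$. Indeed, when $R=1$ no component is wider than $r$. When $R\ge2$, each discarded product has a factor $P^{>r}$ or $\hat P^{>r}$ acting on frequencies at least $R/(2L^h)$. By (6) and (7), that product has $L^2\to L^\infty$ norm at most $C/T$.

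We claim that

$$\|Q^j\Delta\hat Q^kW_R\|_{\mathsf H}\lesssim a^{h-1}R^{D/2}T^{-1/2}+T^{-1}. \tag{11}$$

Suppose first that $j\ge1$, and put $A=Q^{j-1}\Delta\hat Q^kW_R$. Mixtures do not raise the largest frequency. So (4) and (6) give

$$\|A\|_{L^2\to L^2(m)}\lesssim a^{h-2}R^{D/2}T^{-1/2},\qquad\|A\|_{L^2\to L^\infty}\le C.$$

The squared Hilbert–Schmidt norm of $Q\chi$ on $L^2(m)$ is at most

$$L^2a^2\int_{|y|\le\rho}\frac{\int m(x)p_G(x,y)^2dx}{m(y)}\,dy\le Ca^2\rho^D,$$

because $p_G\le C$ and $mP=m$. This bounds $Q\chi A$ as (11) requires. The row of $Q(1-\chi)A$ at $x$ has $L^2$ norm at most $C\,P(1-\chi)(x)$. Hence $\|Q(1-\chi)A\|_{\mathsf H}^2\le C\,m(|y|>\rho)\le CT^{-2}$.

Suppose now that $j=0$, and put $A=\hat Q^{h-1}W_R$. By (6), $\|A\|_{L^2\to L^\infty}\le C\min(1,a^{h-1})$. Define the window

$$\zeta=\Pi_{\log T}\big(\mathbf 1_{\{|y|\le2\rho\}}*\phi_I\big).$$

Gaussian tail bounds in space and in frequency give $|\zeta|\le2$ everywhere and $|1-\zeta|\le C/T$ on $\{|y|\le\rho\}$. Also $\|\zeta\|_2\lesssim1$.

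The operator $\zeta A$ on $L^2$ has Hilbert–Schmidt norm at most $\|\zeta\|_2\|A\|_{L^2\to L^\infty}\lesssim a^{h-1}$. When $R\le R_*$, its range lies in $E_{R+\log T}$. So (4) bounds $\Delta\zeta A$ as required. For $R=2R_*$, use (4) on all of $L^2$.

The row of $\Delta(1-\zeta)A$ at $x$ has norm at most $C(P+\hat P)|1-\zeta|(x)$. Therefore $\|\Delta(1-\zeta)A\|_{\mathsf H}^2\le C\int\nu\,|1-\zeta|^2\le CT^{-2}$. This proves (11).

There are $O(\log T)$ terms in (10), and $a\lesssim R^{-s}$. Thus

$$\|P^h-\hat P^h\|_{\mathsf H}\lesssim T^{-1/2}\max\{1,\ R_*^{D/2-(h-1)s}\}\le CT^{-\gamma_h}.$$

*The marginal density.* Choose $h\ge2$ with $\gamma_h=1/2$. Use the unused pairs to set

$$\hat m=\frac1n\sum_{i=n+1}^{2n}\hat p^{(h)}(X_i,\cdot).$$

Given $\hat G$, this has mean $m\hat P^h$ and integrated variance at most $C/n$. Splitting at $|y|=\rho$ gives $\mathbb E\|\hat m-m\hat P^h\|_1\lesssim T^{-1/2}$. Finally, $m=mP^h$, so $\|m\hat P^h-m\|_1\le d(\hat p^{(h)},p^{(h)})$. □

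## Appendix D Lower Bounds (Theorem 5)

### D.1 A Family of Mixtures

Let $u$ be the uniform density on $[-\pi,\pi]^D$, and put $u_\sigma=u*\phi_{\sigma^2I}$. For $\sigma\le1/2$ we have $u_\sigma\le Cu_1$. To check this coordinatewise, let $z$ be the distance to $[-\pi,\pi]$. The left side is at most $Ce^{-2z^2}$, while $u_1\ge ce^{-z^2}$.

Put $a=c_0\sigma^s$ and generate a component as follows.

- Draw the slope $B$ from a law $\lambda$.
- With probability $1-a$, take $\Sigma=I$ and $\mu\sim u$.
- With probability $a$, take $\Sigma=\sigma^2I$ and $\mu\sim u(1+\psi_B)$, where $|\psi_B|\le1$ and $\int u\psi_B=0$.

The narrow components contribute at most $Ca\,p_G$ to $p_G$. So (3) holds for a small $c_0$. Lemma 1 gives $m\le C\nu$, and the wide components then give $m\ge cu$.

We let $\psi_B$ depend on uniformly random signs $\omega\in\{-1,1\}^K$. Write $p_\omega$ for the resulting kernel, and $p_0$ for the kernel with $\omega=0$. Compare the data with a chain that starts from $\nu$ and moves by $p_0$. The chain rule bounds the mutual information between $\omega$ and the data:

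$$\mathcal I\le C+CT\int\nu(x)\,\mathbb E_\omega\int\frac{(p_\omega-p_0)^2}{p_0}(x,y)\,dy\,dx. \tag{12}$$

We use Fano's inequality in the following form. Suppose every fixed estimate has loss below $t$ with probability at most $\alpha$ over $\omega$. Then every estimator, including a randomized one, has loss below $t$ with probability at most $(\mathcal I+\log2)/\log(1/\alpha)$.

### D.2 Every Horizon and the Marginal Density

*Proof of parts 1 and 2.* Let $R$ be a large integer and $\sigma=1/R$. Index the signs by $k\in\{1,\dots,\lfloor R/(8\sqrt D)\rfloor\}^D$, so that $K\asymp R^D$. With $e_1$ the first coordinate vector, put

$$B_k=\tfrac14I+e_1k'/R.$$

Then $\|B_k\|\le3/8$ and $\|B_k^{-1}\|\le8$. Let $\lambda$ give mass $1/2$ to $I/2$ and mass $1/(2K)$ to each $B_k$. Set

$$\psi_{B_k}(\mu)=\omega_k\cos(R\mu_1),\qquad\psi_{I/2}(\mu)=\frac1h\sum_{j=1}^{h-1}\cos(2^jR\mu_1).$$

The slopes $B_k$ carry the unknown signs. The slope $I/2$ passes their effect on to horizon $h$.

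*Information.* We have

$$(p_\omega-p_0)(x,y)=\frac a{2K}\sum_k\omega_k\,q(y-B_kx),\qquad p_0(x,y)\ge\frac1{4K}\sum_ku_1(y-B_kx),$$

where $q$ is the convolution of $u(\mu)\cos(R\mu_1)$ with $\phi_{\sigma^2I}$. In particular $|q|\le Cu_1$. The signs are independent, so

$$\mathbb E_\omega\int\frac{(p_\omega-p_0)^2}{p_0}dy\le\frac{Ca^2}K\int\max_ku_1(y-B_kx)\,dy\le\frac{Ca^2}K(1+|x|)^D.$$

By (12), $\mathcal I\le C+CTa^2/K$.

*Separation.* For an integer $l$, let $v_l(y)=e^{ily_1}$. Put $S_\omega(x)=\sum_k\omega_ke^{ik'x}$. The characteristic function of $u$ vanishes at nonzero integer vectors. Hence, exactly,

$$P_\omega v_R=\frac{ae^{-1/2}}{4K}\,e^{iRx_1/4}S_\omega,\qquad P_\omega v_{2^jR}=\frac{ae^{-4^j/2}}{4h}\,v_{2^{j-1}R}\quad(1\le j<h).$$

It follows that $P_\omega^hv_{2^{h-1}R}=c\,a^hK^{-1}e^{iRx_1/4}S_\omega$. Test a fixed estimate $\hat p$ against the real and imaginary parts of $v_{2^{h-1}R}$. Since $m\ge cu$,

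$$d_0(\hat p,p_\omega^{(h)})\ge c\,a^hK^{-1}\Phi(\omega),\qquad\Phi(\omega)=\|\varphi-S_\omega\|_{L^1(u)},$$

where the function $\varphi$ depends only on $\hat p$.

The function $\Phi$ is convex on $\mathbb R^K$. It is 1-Lipschitz because the functions $e^{ik'x}$ are orthonormal in $L^2(u)$. Symmetry and Khintchine's inequality give $\mathbb E\Phi\ge\mathbb E\|S_\omega\|_{L^1(u)}\ge c\sqrt K$.

By Talagrand's inequality, a convex 1-Lipschitz function of independent signs deviates from its median by $t$ with probability at most $4e^{-t^2/16}$ (Boucheron et al., 2013, Chapter 7). In particular, its mean and median differ by at most a constant. Thus $\Pr(\Phi\le c'\sqrt K)\le4e^{-c''K}$ for large $K$.

Take $R=\lceil C_3T^{1/(2D+2s)}\rceil$. A large $C_3$ makes $Ta^2/K^2$ as small as we wish. By Fano's inequality, with probability at least $1/4$ the loss is at least

$$c\,a^hK^{-1/2}\asymp T^{-(D+2hs)/(4D+4s)}.$$

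For the bound $cT^{-1/2}$, compare two Gaussian VARs with $B=I/2$, $\Sigma=I$, and intercepts $0$ and $ce_1/\sqrt T$. For a small $c$, the two sample laws are within $1/2$ in total variation. Their marginal densities are at least $c'T^{-1/2}$ apart in $L^1$. Their $h$-step probabilities of $\{y_1>0\}$ differ by at least $c'T^{-1/2}$ for all $x$ in the cube. Le Cam's two-point argument completes parts 1 and 2. □

### D.3 The One-Step Density

*Proof of part 3.* Let $\lambda$ be the point mass at $I/2$. Divide the cube into $K=R^D$ equal subcubes. Let $\psi_k$ equal $1$ on one half of the $k$th subcube, $-1$ on the other half, and zero elsewhere. Take $\psi_{I/2}=\sum_k\omega_k\psi_k$.

Put $\sigma=c_1/R$. By scaling, a small $c_1$ gives $\|(u\psi_k)*\phi_{\sigma^2I}-u\psi_k\|_1\le1/(2K)$. The functions $u\psi_k$ have disjoint supports and $L^1$ norm $1/K$. So, for every $x$,

$$\|p_\omega(x,\cdot)-p_{\omega'}(x,\cdot)\|_1\ge\frac a{2K}\|\omega-\omega'\|_1.$$

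Recall that $m\ge cu$. For a small $c'$, the signs at which a fixed estimate has loss below $c'a$ therefore lie in a Hamming ball of radius $K/4$. That ball has probability at most $e^{-K/8}$.

Also $|p_\omega-p_0|\le Ca\,p_0$, so (12) gives $\mathcal I\le C+CTa^2$. Take $R=\lceil C_4T^{1/(2s+D)}\rceil$ with $C_4$ large. By Fano's inequality, with probability at least $1/4$ the loss is at least $c'a\asymp T^{-s/(2s+D)}$. □
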